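# The minimax exponent for nonparametric regression under covariate-dependent left truncation

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate a $p$-Hölder regression function on $[0,1]^d$ from left-truncated data. The nonnegative response and the truncation variable need only be independent given the covariate, and their supports may start at the same point. We assume a design density bounded above and below and a bounded conditional second moment. The conditional distribution functions $F$ of the response and $G$ of the continuous truncation variable satisfy $G\gtrsim F^\theta$ where $F>0$. The function $G$ is $b$-Hölder in the covariate, relative to its size, while no smoothness is asked of $F$ beyond its mean. An estimator tuned to the constants of this class converges uniformly and almost surely at the rate $(\log n/n)^{1/(2+d/p+\Delta)}$, with one more logarithm in a boundary case. The number $\Delta$ is explicit, and the exponent is minimax for all $d,p,b,\theta$. For $\theta>0$, dependence on the covariate costs a power of $n$ exactly when $b$ is below an explicit threshold.

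**Keywords** Dependent truncation · Local polynomial · Minimax lower bound · Nonparametric regression · Rate of convergence · Strong uniform consistency

## 1 Introduction

Consider a response $Y\ge0$, a covariate $X$ with density $v$ on $I=[0,1]^d$, and the regression function $m(x)=\mathbb E[Y\mid X=x]$. Under left truncation by a random variable $T$, the triple $(X,Y,T)$ is recorded only if $Y\ge T$. Put $\alpha=\mathbb P(Y\ge T)$, and let $F(\cdot|x)$ and $G(\cdot|x)$ be the conditional distribution functions (dfs) of $Y$ and $T$. If $Y$ and $T$ are independent given $X$, the recorded triples $(X_i,Y_i,T_i)$, $1\le i\le n$, are iid with law

$$\alpha^{-1}\,\mathbb 1_{\{t\le y\}}\,v(x)\,dx\,F(dy|x)\,G(dt|x).\tag{1}$$

The symbols $\mathbf P$ and $\mathbf E$ refer to the recorded sample.

Ould-Saïd and Lemdani (2006) weighted the Nadaraya–Watson estimator by the inverse of the Lynden-Bell (1971) estimator of the df of $T$. Take $d=1$, locally Lipschitz $v$ and $mv$, and $\mathbb EY^\beta<\infty$ for some $\beta>2$. Their Theorem 4.1 then gives the almost sure uniform rate

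$$\max\Big\{\sqrt{\log n/(n^{1-2\gamma}h_n^2)},\ h_n\Big\},\tag{2}$$

where $h_n$ is the bandwidth and $\gamma\ge0$ depends on $\beta$. This is at best $(\log n/n)^{1/4}$. The theorem rests on two structural conditions. First, $T$ is independent of $(X,Y)$. Second, there is a gap $a_G<a_F$ between the lower endpoints of $T$ and $Y$. The same weighting was later used for mixing data and for local polynomials (Liang, Li and Qi 2009; Liang, de Uña-Álvarez and Iglesias-Pérez 2011).

Two lines of work let $T$ depend on $X$. Conditional product-limit estimators (Iglesias-Pérez and González-Manteiga 1999; Akritas and LaValley 2005) estimate the whole conditional df, and so rely on its smoothness in $x$. Doubly robust methods were developed by Wang, Ying and Xu (2024a,b) and by Morenz, Wolock and Carone (2024). The closest result for a conditional mean is that of Wang et al. (2024b). They obtain oracle rates under a support gap and a condition on the product of the errors made in estimating $F$ and $G$. We know of no earlier minimax rate for a smooth $m$ when the rest of the conditional law is rough and both structural conditions fail.

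We determine the exponent of this rate. Let $p$ be the smoothness of $m$, let $b$ be the relative smoothness of $G(y|\cdot)$, and suppose that $G\gtrsim F^\theta$ where $F>0$. Define

$$A=2+\frac dp,\qquad \Delta=\max\Big\{0,\ \theta-1,\ \frac{\theta\,(d-Ab)}{d+b\min(1,\theta)}\Big\}.\tag{3}$$

Under Assumptions (A1)–(A4) of Sect. 4, we attain the almost sure uniform rate $(\log n/n)^{1/(A+\Delta)}$, with $\log^2n$ in place of $\log n$ when $(\theta,\Delta)=(1,0)$. We also prove that no estimator has a better exponent over this class. A support gap corresponds to $\theta=0$, and independent truncation allows every $b$. The third term of (3) appears only when both conditions are dropped, and it is the main finding of the paper. Under the hypotheses of Ould-Saïd and Lemdani themselves, a simplified version of our estimator has a strictly better exponent than (2).

Several tools are borrowed.

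- Favouring observations that are almost untruncated resembles identification at infinity (Heckman 1990; Andrews and Schafgans 1998).
- The correction by an undersmoothed fit on a separate sample follows Newey and Robins (2018). The median over blocks goes back to Nemirovsky and Yudin (1983).
- Priors built from correlated bumps come from Robins et al. (2009) and Kennedy et al. (2024). The latter found an elbow in the rate for conditional treatment effects; see also Liu and Neykov (2026) and Hou and Li (2026).
- Moment matching under a rough design is used for variance estimation by Aronow and Lopatto (2026).

What is particular to truncation is that both bounds must handle many scales of the left tail at once, each at its own spatial resolution.

Section 2 estimates the conditional law of $T$, and Sect. 3 builds the regression estimator. The assumptions and theorems are in Sect. 4, examples in Sect. 5, and proofs in Sect. 6.

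## 2 Estimation of the conditional truncation distribution

The construction uses $p,b,\theta$ and the constant $L>1$ of Sect. 4. Note that $(\theta-1)_+\le\Delta\le\theta$. Throughout, $n$ is large.

Split the data into $M=\lceil32\log n\rceil$ blocks, and each block into four subsamples of size $N=\lfloor n/(4M)\rfloor$. Until the last step of Sect. 3 we work in one block. Set

$$\varepsilon=(\ell/N)^{1/(A+\Delta)},\qquad \ell=\begin{cases}\log N&\text{if }(\theta,\Delta)=(1,0),\\ 1&\text{otherwise.}\end{cases}\tag{4}$$

Let $q_l=2^{-l}$ and $u_l=q_l^{1/\theta}$, with $u_l=0$ if $\theta=0$. Put

$$l_1=\lceil\Delta\log_2(1/\varepsilon)\rceil,\qquad l_2=\lceil\theta\log_2(1/\varepsilon)\rceil,\qquad c_0=2^{-\theta-2}L^{-2}.$$

For $0\le l\le l_2$, let $t_l$ be the $\lceil Nc_0q_l\rceil$-th smallest value of $T$ in subsample 1. Write $\tau=t_{l_1}$ and $Q=q_{l_1}$, so that $Q\asymp\varepsilon^\Delta$. The *layers* are the intervals $\mathcal Y_l=(t_{l+1},t_l]$, $l_1\le l<l_2$. If $b=0$ or $\theta=0$, then $\Delta=\theta$, there are no layers, and the rest of this section is not needed.

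An observation of another subsample is a *reference point* if $T\le t_0<Y$. By (1), the truncation variable of a reference point with covariate $x$ has df

$$g(y|x)=G(y|x)/G(t_0|x),\qquad y\le t_0.$$

This does not involve $F$, so $g$ can be estimated by ordinary smoothing.

Let $\Pi$ be the space of polynomials of degree less than $b$, and let $\kappa$ be its dimension. Choose $\kappa$ interior points of $I$ at which interpolation from $\Pi$ is uniquely solvable. Surround them by small disjoint cubes $O_1,\dots,O_\kappa\subset I$. By continuity, these can be taken so small that the following holds. For all probability measures $\mu_i$ on $O_i$ and all $z\in I$, the equations

$$\sum_{i=1}^\kappa c_i\int P\,d\mu_i=P(z),\qquad P\in\Pi,\tag{5}$$

have a unique solution $(c_1,\dots,c_\kappa)$, and it is uniformly bounded.

Fix a subsample and an integer $k\ge1$. Call a dyadic cube *admissible* if its volume is at least $k/N$ and its scaled copy of each $O_i$ contains the covariates of $n_i\ge k$ reference points. Given $x$, take the smallest admissible cube containing $x$, and let $r_k(x)$ be its side. Solve the rescaled equations (5) at $x$, with $\mu_i$ the empirical law of the $n_i$ covariates. Give each of those points the weight $a_{jk}(x)=c_i/n_i$, and give all other points weight zero. If no admissible cube contains $x$, set all weights to zero and $r_k(x)=1$. The estimator of $g$ is

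$$g_k(y|x)=\sum_ja_{jk}(x)\,\mathbb 1_{\{T_j\le y\}}.\tag{6}$$

We use (6) twice for each layer, with

$$k_l'=\big\lceil N(Nq_l)^{-d/(2b+d)}\big\rceil,\qquad k_l=\big\lceil\varepsilon^\Delta(u_l\bar u)^{1/2}q_l^{-2}\big\rceil,\qquad \bar u=\varepsilon^{\Delta/\theta}.$$

For $y\in\mathcal Y_l$, the pilot $\hat g(y|x)$ is $g_{k_l'}(y|x)$ computed from subsample 2 and projected onto $[q_l/L',L'q_l]$, where $L'=8L^3(1+\theta)$. The second estimator $\tilde g_l$ is $g_{k_l}$ computed from subsample 3, without projection.

## 3 Construction of the regression estimator

Let $R(x,y)=g(\tau|x)/g(y|x)$, and consider the ideal weight

$$W^0(x,y,t)=\mathbb 1_{\{t\le\tau<y\}}+R(x,y)\,\mathbb 1_{\{y\le\tau\}}.$$

Our assumptions ensure that $G(Y|X)>0$ almost surely. Hence (1) gives, for integrable $\phi$,

$$\mathbf E[W^0\phi(X,Y)\mid\tau]=\frac1\alpha\int v(x)\,G(\tau|x)\int\phi(x,y)\,F(dy|x)\,dx=:\mathcal L(\phi).\tag{7}$$

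So $W^0$ restores the conditional law of $Y$. It also multiplies the design density by $G(\tau|x)$, which does no harm to a local polynomial fit. The gain is that only the responses below $\tau$ need estimated weights.

With $\hat R(x,y)=\hat g(\tau|x)/\hat g(y|x)$, define

$$W(x,y,t)=\begin{cases}\mathbb 1_{\{t\le\tau\}},&y>\tau,\\[2pt] \hat R(x,y)+\dfrac{\tilde g_l(\tau|x)-\hat R(x,y)\,\tilde g_l(y|x)}{\hat g(y|x)},&y\in\mathcal Y_l,\\[8pt] 0,&y\le t_{l_2}.\end{cases}\tag{8}$$

Let $\mathcal L_N(\phi)$ be the average of $W(X_i,Y_i,T_i)\phi(X_i,Y_i)$ over subsample 4.

Partition $I$ into cubes of side $h=1/\lceil\varepsilon^{-1/p}\rceil$. On such a cube $S$, with centre $x_S$, let $U(x)$ be the vector of monomials of degree less than $p$ in $(x-x_S)/h$. The block estimate at $x\in S$ is

$$U(x)^\top\,\mathcal L_N(UU^\top\mathbb 1_S)^{-1}\,\mathcal L_N(yU\mathbb 1_S),\tag{9}$$

or zero if the matrix is singular. Finally, $\hat m_n(x)$ is a median of the $M$ block estimates.

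*Remark 1* The following heuristic explains (3) for $0<\theta\le1$. Keeping a fraction $Q$ of the data requires $Nh^dQ\varepsilon^2\gtrsim1$. The responses below $\tau$ have mass about $Q^{1/\theta}$. Smoothing at the spacing of the design gives their weights a relative bias $N^{-b/d}$, so we also need $Q^{1/\theta}N^{-b/d}\lesssim\varepsilon$. Eliminating $Q$ gives the third term of (3).

## 4 Assumptions and main results

For $a>0$, let $k$ be the largest integer less than $a$. The Hölder norm $\|f\|_a$ on $I$ is the maximum of the sup norms of the derivatives of order at most $k$ and of the $(a-k)$-Hölder constants of those of order $k$. Let $\|f\|_0=\sup_I|f|$.

Fix $d\ge1$, $p>0$, $b\ge0$, $\theta\ge0$ and $L>1$. The class $\mathcal P=\mathcal P(d,p,b,\theta,L)$ consists of the laws satisfying the following conditions for all $x\in I$ and $y\in\mathbb R$.

**(A1)** $Y$ and $T$ are independent given $X$, and $1/L\le v(x)\le L$.

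**(A2)** $Y\ge0$, $\mathbb E[Y^2\mid X=x]\le L$ and $\|m\|_p\le L$.

**(A3)** $G(\cdot|x)$ is continuous, and $\|G(y|\cdot)\|_b\le L\inf_{x'}G(y|x')$.

**(A4)** $F(y|x)^\theta\le L\,G(y|x)$ whenever $F(y|x)>0$.

*Remark 2* If $T$ is independent of $X$ and has a continuous df, then (A3) holds for every $b$. If also $a_G<a_F$, then (A4) holds with $\theta=0$ and $L$ large enough. For $b=0$, (A3) asks only that the values $G(y|x)$ be comparable across $x$, with no continuity in $x$. For every $b$ it excludes a lower endpoint of $T$ that moves with $x$.

Our first result is the uniform rate.

**Theorem 4.1** *There are $C$ and $n_0$, depending only on $(d,p,b,\theta,L)$, such that for $n\ge n_0$,*

$$\sup_{\mathcal P}\ \mathbf P\Big\{\sup_{x\in I}|\hat m_n(x)-m(x)|>C\varepsilon\Big\}\le n^{-2}.$$

*Consequently, under* (A1)–(A4),

$$\sup_{x\in I}|\hat m_n(x)-m(x)|=O\Big(\Big(\frac{\log n}{n}\Big)^{1/(A+\Delta)}\Big),\qquad\mathbf P\text{-a.s.},$$

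*except that $\log n$ is replaced by $\log^2n$ when $(\theta,\Delta)=(1,0)$.*

The exponent cannot be improved, even at a single point. The infima below run over all estimators.

**Theorem 4.2** (i) *For every interior point $x_0$ of $I$ and every $\rho>1/(A+\Delta)$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde m}\ \sup_{\mathcal P}\ \mathbf P\{|\tilde m(x_0)-m(x_0)|\ge n^{-\rho}\}\ge\tfrac12.$$

(ii) *If $\Delta=(\theta-1)_+$, then for some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde m}\ \sup_{\mathcal P}\ \mathbf P\Big\{\sup_I|\tilde m-m|\ge c\,(\log n/n)^{1/(A+\Delta)}\Big\}\ge\tfrac12.$$

*Remark 3* The proof of (ii) is routine and uses a known truncation law that does not depend on $x$. So $1/(A+(\theta-1)_+)$ is the minimax exponent under independent truncation. For $\theta>0$, the class $\mathcal P$ has this exponent if and only if

$$b\ge b^*:=\frac{d}{(A+1)\max(1,\theta)-1}.$$

In particular, Stone's (1982) complete-data rate $(\log n/n)^{p/(2p+d)}$ is attained if $\theta=0$, whatever $b$ is, and also if $0<\theta<1$ and $b\ge dp/(2p+d)$. For $\theta\le1$, $b^*$ equals the elbow of Kennedy et al. (2024) for nuisance smoothness $(b,0)$. The rate below the elbow is given by a different formula, and its exponent stays positive at $b=0$.

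*Remark 4* The bounds agree up to constants when $\Delta=(\theta-1)_+$ and $\theta\ne1$. A logarithmic gap remains when $(\theta,\Delta)=(1,0)$, and a gap $n^{o(1)}$ remains when $\Delta>(\theta-1)_+$. In the latter case with $\theta\le1$, the lower bound uses discontinuous design densities, and we do not claim it for smooth $v$. Adaptation to $(p,b,\theta,L)$ and limit laws are not treated.

Ould-Saïd and Lemdani assume an unconditional moment, which does not imply (A2). The next result covers their hypotheses.

**Proposition 4.3** *Let $X$ be real with continuous density $v$, and let $v$ and $mv$ be locally Lipschitz on $\{v>0\}$. Suppose that $T$ is independent of $(X,Y)$, that $0=a_G<a_F$, and that $\mathbb EY^\beta<\infty$ for some $\beta>2$. In the construction of $\hat m_n$, take for $\tau$ half the smallest response of subsample 1. Take $W=\mathbb 1_{\{t\le\tau\}}$, $U=1$, and intervals of length $h=N^{-(\beta-1)/(3\beta-2)}$. Then, for every compact $\Omega\subset\{v>0\}$,*

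$$\sup_\Omega|\hat m_n-m|=O\big((\log n/n)^{(\beta-1)/(3\beta-2)}\big),\qquad\mathbf P\text{-a.s.}$$

This exponent exceeds $1/4$ for every $\beta>2$.

## 5 Examples

Suppose that $F(y|x)\le Cy$ for $y\ge0$, as holds when $Y$ has a bounded conditional density. Let $G(dt|x)=\pi(t,x)\,G_0(dt)$, where $\inf\pi>0$ and $\sup_t\|\pi(t,\cdot)\|_b<\infty$. Let $G_0$ be a continuous df with $G_0(t)\ge c\min(t,1)^\theta$ for $t>0$. Then (A3) and (A4) hold for some $L$. The uniform law on $[0,1]$ gives $\theta=1$.

For a Lipschitz function of one variable ($d=p=1$), the minimax exponents are as follows.

| | $b=0$ | $b=1/10$ | $b\ge b^*$ | $b^*$ |
|---|---|---|---|---|
| $\theta=1/2$ | $2/7$ | $3/10$ | $1/3$ | $1/3$ |
| $\theta=1$ | $1/4$ | $11/40$ | $1/3$ | $1/3$ |
| $\theta=2$ | $1/5$ | $11/47$ | $1/4$ | $1/7$ |

For every $\theta<1$ and every $b\ge0$, the exponent exceeds the best value $1/4$ available from (2).

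## 6 Proofs

We begin with Theorem 4.1. The positive constants $c,C$ depend only on $(d,p,b,\theta,L)$ and may change from line to line. Let $G^*$ be the df of a recorded $T$, and let

$$\mathcal E=\{c_0q_l/2\le G^*(t_l)\le2c_0q_l\ \text{ for }0\le l\le l_2\}.$$

**Lemma 6.1** *We have $\alpha\ge1/\{L(1+\theta)\}$, and $\mathbf P(\mathcal E)\to1$ uniformly over $\mathcal P$. On $\mathcal E$, for all $x$ and $0\le l\le l_2$,*

$$cq_l\le G(t_l|x)\le Cq_l,\qquad F(t_l|x)\le u_l/2,\qquad t_0\le2L.$$

*On $\mathcal E$ we also have $q_l/L'\le g(y|x)\le L'q_l$ and $\|g(y|\cdot)\|_b\le Cq_l$ for $y\in\mathcal Y_l$.*

*Proof* The variable $F(Y|X)$ is stochastically at least as large as a uniform variable. So (A4) gives $\alpha=\mathbb E\,G(Y|X)\ge1/\{L(1+\theta)\}$.

Next, $G^*(t)=\alpha^{-1}\mathbb E\min\{G(t|X),G(Y|X)\}$. This function is continuous. Since the minimum is at least the product, $G^*(t)$ lies between $\inf_xG(t|x)$ and $\alpha^{-1}\sup_xG(t|x)$. By (A3),

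$$\alpha L^{-1}G^*(t)\le G(t|x)\le LG^*(t).\tag{10}$$

The $G^*(t_l)$ are uniform order statistics. Chebyshev's inequality gives

$$\mathbf P(\mathcal E^c)\le C\sum_{l\le l_2}(Nq_l)^{-1}\le C\varepsilon^{A+\Delta-\theta}\le C\varepsilon.$$

On $\mathcal E$, the two-sided bounds on $G$ and $g$ follow from (10). If $F(t_l|x)>0$, then (A4) and (10) give $F(t_l|x)^\theta\le2^{-\theta-1}q_l$. This is impossible for $\theta=0$, and it gives the stated bound for $\theta>0$. In particular $F(t_0|x)\le1/2$, so $t_0\le2m(x)\le2L$. The Hölder bound follows from (A3), because $1/G(t_0|\cdot)$ has bounded Hölder norm. □

In Lemmas 6.2 and 6.4 we condition on subsample 1 and suppose that $\mathcal E$ occurs. The *design* $\mathcal D$ of a subsample consists of its covariates and the indicators of its reference points.

**Lemma 6.2** *Let $b>0$. For $k\ge1$, $y\in\mathcal Y_l$, $a>0$ and every cube $S\subset I$,*

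$$\big|\mathbf E[g_k(y|x)\mid\mathcal D]-g(y|x)\big|\le Cq_l\,r_k(x)^b,\qquad\operatorname{Var}[g_k(y|x)\mid\mathcal D]\le Cq_l/k,\tag{11}$$

$$\mathbf E\,r_k(x)^a\le C_a(k/N)^{a/d},\qquad\mathbf E\sum_j\Big(\int_S|a_{jk}(x)|\,dx\Big)^2\le C|S|/N.\tag{12}$$

*Proof* By construction, $\sum_j|a_{jk}|\le C$ and $\max_j|a_{jk}|\le C/k$. This gives the variance bound. When an admissible cube exists, the weights reproduce $\Pi$, and Taylor's formula gives the bias bound. Otherwise $r_k=1$ and that bound is trivial.

By Lemma 6.1, the covariates of the reference points have a subdensity

$$\alpha^{-1}v(x)G(t_0|x)\{1-F(t_0|x)\}\ge c.$$

By Chernoff's inequality, there is $C_1\ge1$ such that a dyadic cube of side $r$ with $Nr^d\ge C_1k$ fails to be admissible with probability at most $Ce^{-cNr^d}$. Hence $\mathbf P\{r_k(x)>r\}\le Ce^{-cNr^d}$ for these $r$. Summing over dyadic $r$ gives the first part of (12). If there is no such $r<1$, then $k/N\ge c$ and that part is trivial.

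Two dyadic cubes that meet are nested. Therefore

$$\sum_j|a_{jk}(x)a_{jk}(x')|\le\frac Ck\,\mathbb 1\{|x-x'|_\infty\le\max(r_k(x),r_k(x'))\}.$$

The integral of the right side over $S\times S$ is at most $(C/k)\int_Sr_k(x)^d\,dx$. Now use the first part of (12) with $a=d$. □

Put $V=N\varepsilon^A=\ell\varepsilon^{-\Delta}$ and $e_l=(Nq_l)^{-2b/(2b+d)}$. Sums over $l$ in the next two lemmas run over the layers.

**Lemma 6.3** *We have*

$$\sum_l\frac{u_l}{q_l}\Big(1+\frac1{k_lq_l}\Big)\le CV,\qquad\sum_lu_l\big\{(k_l/N)^{b/d}+e_l\big\}\le C\varepsilon.$$

*Proof* We may assume $b,\theta>0$. Every layer has $\varepsilon\le u_l\le\bar u$. The numbers $z_l=u_l/\bar u\le1$ decrease geometrically, so each fixed positive power of them has a bounded sum.

The sum $\sum_lu_l^{1-\theta}$ is $O(1)$, $O(\log N)$ or $O(\varepsilon^{1-\theta})$ according as $\theta<1$, $\theta=1$ or $\theta>1$. It is $O(V)$ in each case. Also $u_l/(k_lq_l^2)\le\varepsilon^{-\Delta}z_l^{1/2}$. This proves the first bound.

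Let $D=d/b$. By (3),

$$\Delta(D+1)\ge\theta(D-A),\qquad\Delta(D+\theta)\ge\theta(D-A).\tag{13}$$

Define $\Xi(u)=u^{D+1-2\theta}\varepsilon^{A+2\Delta-D}$. The first inequality in (13) gives $\Xi(\bar u)\le1$. Since $\Delta\ge\theta-1$, we have $\Xi(\varepsilon)\le\varepsilon^{A-1}\le\varepsilon/\bar u$. The function $\Xi(u)/u$ is monotone, so $\Xi(u_l)\le z_l$.

Now use $1/N\le\varepsilon^{A+\Delta}$, the bound $\lceil a\rceil\le1+a$, and the second inequality in (13). They give

$$\Big(\frac{u_l}{\varepsilon}\Big)^D\frac{k_l}N\le z_l^D+\Xi(u_l)z_l^{-1/2}\le z_l^D+z_l^{1/2},\qquad\Big(\frac{u_le_l}{\varepsilon}\Big)^{D+2}\le u_l\,\varepsilon^{A-2}\,\Xi(u_l)\le z_l.$$

Taking roots and summing proves the second bound. □

**Lemma 6.4** *If $S\subset I$ is a cube of side $h$ and $|\phi(x,y)|\le(1+y)\mathbb 1_S(x)$, then*

$$\mathbf E|\mathcal L_N(\phi)-\mathcal L(\phi)|\le CQh^d\varepsilon.$$

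*Proof* Fix $x$ and $y\in\mathcal Y_l$. Write $g_y=g(y|x)$, $\tilde g_y=\tilde g_l(y|x)$, and so on. Since $g_\tau=Rg_y$,

$$W-R=(\hat R-R)\Big(1-\frac{g_y}{\hat g_y}\Big)+\frac{(\tilde g_\tau-g_\tau)-\hat R(\tilde g_y-g_y)}{\hat g_y}.\tag{14}$$

Let $\mathcal G$ be generated by subsample 2 and the design of subsample 3. Write $W=R+W'+W''$, where $W'=\mathbf E[W\mid\mathcal G]-R$.

The projection ensures that $\hat g_y\asymp q_l$ and $\hat g_\tau\asymp Q$. By Lemma 6.1 it does not increase the error. Put $\pi_y=|\hat g_y-g_y|/q_l$ and $\pi_\tau=|\hat g_\tau-g_\tau|/Q$. Both are bounded. By Lemma 6.2 and $e_{l_1}\le e_l$, both have second moment at most $Ce_l$. From (14) and (11),

$$|W'|\le C\frac Q{q_l}\big\{(\pi_\tau+\pi_y)\pi_y+r_{k_l}(x)^b\big\},\qquad\mathbf E|W'|\le C\frac Q{q_l}\big\{e_l+(k_l/N)^{b/d}\big\}.\tag{15}$$

Next, $W''=\sum_ja_{jk_l}(x)Z_j(x,y)$, with the sum over the reference points of subsample 3. Here $Z_j$ is $\{\mathbb 1_{\{T_j\le\tau\}}-\hat R\,\mathbb 1_{\{T_j\le y\}}\}/\hat g_y$, centred given $\mathcal G$. Given $\mathcal G$, the random functions $Z_j$ are independent, with pointwise variance at most $CQ^2/q_l^3$. It follows that

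$$\mathbf E\,W^2\le C\frac{Q^2}{q_l^2}\Big(1+\frac1{k_lq_l}\Big).\tag{16}$$

Let $P_l$ be the law of a recorded pair $(X,Y)$, restricted to $S\times\mathcal Y_l$. By (1) and Lemma 6.1, its $x$-marginal has density at most $Cq_lu_l$. Also $|\phi|\le C$ for $y\le\tau$. By (A2), (16) and Lemma 6.3, the conditional variance of $\mathcal L_N(\phi)$ given subsamples 2 and 3 has expectation at most

$$\frac{CQ^2h^d}N\Big\{\frac1Q+\sum_l\frac{u_l}{q_l}\Big(1+\frac1{k_lq_l}\Big)\Big\}\le\frac{CQ^2h^dV}N\le C(Qh^d\varepsilon)^2.$$

By (7), the corresponding conditional mean is

$$\mathcal L(\phi)+\sum_l\int W'\phi\,dP_l+\sum_l\int W''\phi\,dP_l+O(Qh^d\varepsilon).$$

The remainder accounts for $y\le t_{l_2}$, since $F(t_{l_2}|x)\le\varepsilon$. By (15) and Lemma 6.3, the first sum has $L^1$ norm at most $CQh^d\varepsilon$. For the second sum, conditional independence, Minkowski's inequality and (12) give

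$$\mathbf E\Big(\int W''\phi\,dP_l\Big)^2\le C(q_lu_l)^2\frac{Q^2}{q_l^3}\,\mathbf E\sum_j\Big(\int_S|a_{jk_l}|\Big)^2\le C\frac{Q^2u_l^2h^d}{q_lN}.$$

By Cauchy–Schwarz, $\sum_lu_lq_l^{-1/2}\le(\sum_lu_l)^{1/2}(\sum_lu_l/q_l)^{1/2}\le CV^{1/2}$. So the second sum also has $L^1$ norm at most $CQh^d\varepsilon$. □

*Proof of Theorem 4.1* Fix a cube $S$ of the partition. Let $U^\top a$ be the Taylor polynomial of $m$ at $x_S$, so that $|m-U^\top a|\le C\varepsilon$ on $S$. Put $\phi_1=UU^\top\mathbb 1_S$ and $\phi_2=(y-U^\top a)U\mathbb 1_S$. On $\mathcal E$, (7) and Lemma 6.1 give

$$\lambda_{\min}\{\mathcal L(\phi_1)\}\ge cQh^d,\qquad|\mathcal L(\phi_2)|\le CQh^d\varepsilon.$$

Apply Lemma 6.4 and Markov's inequality to each entry. For large $n$, with unconditional probability at least $3/4$, the same two bounds hold for $\mathcal L_N$, with other constants. The coefficient vector in (9) equals $a+\mathcal L_N(\phi_1)^{-1}\mathcal L_N(\phi_2)$. So on this event the block estimate is within $C\varepsilon$ of $m$ throughout $S$.

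The blocks are independent. By Hoeffding's inequality, more than half of them have this property, except with probability $e^{-M/8}\le n^{-4}$. The median then has it too. There are $h^{-d}\le Cn$ cubes, so a union bound proves the first assertion. The Borel–Cantelli lemma gives the second. □

We turn to Theorem 4.2. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is jointly convex and subadditive over products. For Poisson processes with intensities $f\mu$ and $f'\mu$, where $f,f'\in[1/2,2]$, both $H^2$ and the Kullback–Leibler divergence are at most $C\int(f-f')^2d\mu$. The next lemma improves this bound for certain random intensities.

**Lemma 6.5** *Let $\mu$ be a measure of mass $\lambda\le1$, and let $\|\cdot\|$ denote the $L^2$ norm for $\mu$ and its powers. Let $f,f'$ be random functions with values in $[1/2,2]$. Let $H$ be the Hellinger distance between the mixed Poisson processes with intensities $f\mu$ and $f'\mu$. The following hold with an absolute constant $C$.*

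(a) *If $\mathrm Ef=\mathrm Ef'$ and $\|f-f'\|\le s$ almost surely, then $H^2\le C\lambda s^2$.*

(b) *Let $f_0,\dots,f_3$ be nonrandom functions bounded by 2 in absolute value. Let $w\in[0,2]$ be a random variable, let $|\psi|\le1$, and let $J\ge1$. Suppose that $\mathrm E[w^j\psi(w)]=0$ for $2\le j\le J$. Let*

$$f=w(f_0+\eta f_1+\xi f_2+\xi\eta f_3),\qquad f'=w\big(f_0+\eta'f_1+\xi'f_2+\{\xi'\eta'+\psi(w)\}f_3\big).$$

*Here $\xi,\eta,\xi',\eta'$ are signs with mean zero given $w$, with $\mathrm E[\xi\eta\mid w]=\psi(w)$ and $\mathrm E[\xi'\eta'\mid w]=0$. Then*

$$H^2\le C\big(\|f_3\|^4+\lambda^{J-1}\|f_1\|^2\|f_2\|^2\big).$$

*Proof* On configurations of $j$ points, the first process has density $p_j=\mathrm E[e^{-\int f d\mu}f^{\otimes j}]\ge e^{-2}2^{-j}$ with respect to $\mu^j/j!$. Define $p_j'$ likewise, and put $d_j=\mathrm Ef^{\otimes j}-\mathrm Ef'^{\otimes j}$. Expanding the exponential gives

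$$p_j-p_j'=\sum_{k\ge0}\frac{(-1)^k}{k!}\int d_{j+k}\,d\mu^k.$$

Since $\lambda\le1$, Cauchy–Schwarz yields $\|p_j-p_j'\|^2\le e\sum_k\|d_{j+k}\|^2/k!$. Therefore

$$H^2\le e^2\sum_{j\ge0}\frac{2^j}{j!}\|p_j-p'_j\|^2\le e^3\sum_{j\ge1}\frac{3^j}{j!}\|d_j\|^2.\tag{17}$$

In case (a), $d_1=0$, and telescoping gives $\|d_j\|\le js(2\sqrt\lambda)^{j-1}$. So (17) gives the result.

In case (b), expand $d_j$ into $4^j$ tensor products of the $f_k$. Each coefficient is at most $C^j$ in absolute value. Consider a product containing $j_k$ factors $f_k$.

- If $j_3\ge2$, its norm is at most $2^j\|f_3\|^2$.
- If $j_1+j_2$ is odd, its coefficient is zero, because the signs have mean zero.
- If $j_3=1$ and $j_1+j_2$ is even, its coefficient is again zero. Given $w$, both sign expectations equal $\psi(w)$ when $j_1,j_2$ are even, and both equal 1 when they are odd.
- If $j_3=0$ and $j_1,j_2$ are even, its coefficient is zero.
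- If $j_3=0$ and $j_1,j_2$ are odd, its coefficient is $\mathrm E[w^j\psi(w)]$, which vanishes unless $j>J$. For $j>J$, its norm is at most $2^j\lambda^{(J-1)/2}\|f_1\|\|f_2\|$.

Hence $\|d_j\|\le C^j(\|f_3\|^2+\lambda^{(J-1)/2}\|f_1\|\|f_2\|)$, and (17) completes the proof. □

We now describe the models used in the lower bound. Until the end of the proof of Theorem 4.2, the symbols $\varepsilon,h,u_l,q_l,r_l,\mathcal Y_l$ have new meanings. Constants may depend on all quantities that are fixed as $n\to\infty$.

Fix an integer $K\ge0$, with $K=0$ if $\theta=0$. Take $0<u_1<\dots<u_{K+1}=1$, depending on $n$, with $u_l/u_{l+1}\to0$. Put $q_l=u_l^\theta$. Cut $[0,1]$, from left to right, into equal intervals $\mathcal T_1,\mathcal Y_1,\dots,\mathcal T_{K+1},\mathcal Y_{K+1}$. Define the following measures.

- $\Gamma_l$ is uniform on $\mathcal T_l$ with mass $q_l$, and $\Gamma^0=\sum_l\Gamma_l$.
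- $\Phi^0$ spreads mass $u_l$ uniformly over each $\mathcal Y_l$.
- $B_l$ is a fixed signed measure on $\mathcal Y_l$ with bounded density, total mass 0 and first moment 1.

Write $\Gamma\circ\Phi$ for the restriction of $\Gamma(dt)\Phi(dy)$ to $\{t\le y\}$. Put $\Lambda^0=\Gamma^0\circ\Phi^0$ and $[\Lambda]^2=\int(d\Lambda/d\Lambda^0)^2d\Lambda^0$. Then $\Gamma_k\circ B_l=0$ for $k>l$, and

$$[\Gamma_k\circ B_l]^2\le Cq_k/u_l,\qquad\Lambda^0(t\in\mathcal T_k)\le Cq_k,\qquad\Lambda^0(y\in\mathcal Y_l)\le Cu_l^{1+\theta}.\tag{18}$$

A positive function $w(x)$ and positive measures $\Gamma_x,\Phi_x$ define a model with $Y$ and $T$ independent given $X$. We take $G(\cdot|x)$ and $F(\cdot|x)$ to be the normalized measures, and $v$ proportional to $w|\Gamma_x||\Phi_x|$, where $|\cdot|$ is total mass. The law (1) is then proportional to $w(x)\,dx\,\Gamma_x\circ\Phi_x$.

**Lemma 6.6** *Let $\Gamma_x=\sum_l\nu_l(x)\Gamma_l$ and $\Phi_x=\Phi^0+\sum_l\omega_l(x)B_l$. Suppose that, with $C$ independent of $n$ and $\sigma$,*

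$$|w-1|\le C\sigma,\qquad\|\nu_l-1\|_b\le C\sigma,\qquad|\omega_l|\le C\sigma u_l,\qquad\Big\|\sum_l\omega_l\Big\|_p\le C\sigma.$$

*If $\sigma>0$ is small enough, the model belongs to $\mathcal P$ for large $n$. Its regression function is $m_0+\sum_l\omega_l/|\Phi^0|$, where $m_0$ is the mean of $\Phi^0/|\Phi^0|$.*

*Proof* For small $\sigma$ the measures are positive. The formula for $m$ follows from the moments of $B_l$. Conditions (A1) and (A2) hold because $0\le Y\le1$ and $L>1$.

The function $G(y|\cdot)$ is a constant times a ratio of two convex combinations of the $\nu_l$. That ratio is $1+O(\sigma)$ in the norm $\|\cdot\|_b$, which gives (A3).

If $F(y|x)>0$, let $l$ be the largest index with $y>\inf\mathcal Y_l$. Then $F(y|x)\le\{1+o(1)\}u_l$ and $G(y|x)\ge\{1-O(\sigma)-o(1)\}q_l$. This gives (A4). □

*Proof of Theorem 4.2* We replace the sample by a Poisson process with intensity $4n\,w(x)\,dx\,\Gamma_x\circ\Phi_x$. For small $\sigma$ its total mass is at least $2n$. So it has at least $n$ points with probability tending to one, and $n$ of them drawn at random form a sample from (1). It therefore suffices to prove the testing bounds for the Poisson process. Densities of intensities are taken with respect to $\mu=4n\,dx\,\Lambda^0$.

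For (i), choose $\zeta\in(0,1)$ with $1/(A+\Delta-\zeta)<\rho$. Put $\varepsilon=n^{-1/(A+\Delta-\zeta)}$ and $h=\varepsilon^{1/p}$. Fix a smooth function $\chi$ with values in $[0,1]$, supported in $(-\frac12,\frac12)^d$ and equal to 1 on $[-\frac14,\frac14]^d$. Let $\varphi(x)=\chi((x-x_0)/h)$, so that $\|\varepsilon\varphi\|_p\le C$.

We shall give two priors on $\mathcal P$ under which $m(x_0)$ takes two fixed values at distance at least $c\varepsilon$, and whose mixtures satisfy $H\to0$. Since $c\varepsilon>2n^{-\rho}$ for large $n$, Le Cam's testing argument then proves (i).

**Step 1: the case $\Delta=(\theta-1)_+$.** Take $K=0$ if $\theta\le1$. Take $K=1$ and $u_1=\varepsilon$ if $\theta>1$. In both cases $q_1/u_1=\varepsilon^\Delta$. Let $w=1$ and $\Gamma_x=\Gamma^0$, and compare $\Phi^0$ with $\Phi^0+\sigma\varepsilon\varphi(x)B_1$. Lemma 6.6 applies. By (18), the Kullback–Leibler divergence is at most $C\sigma^2n\varepsilon^{A+\Delta}$, with $C$ independent of $\sigma$. This tends to zero, which proves (i).

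For (ii), take instead $\varepsilon=(\log n/n)^{1/(A+\Delta)}$, and use $\lfloor1/h\rfloor^d\ge n^c$ translates of $\varphi$ with disjoint supports. The regression functions are $c\sigma\varepsilon$ apart in sup norm. Each divergence from the unperturbed model is at most $C\sigma^2\log n$. Fano's inequality (Tsybakov 2009, Chap. 2) gives (ii) when $\sigma$ is small.

**Step 2: scales for the case $\Delta>(\theta-1)_+$.** Here $\theta>0$. We may assume $b>0$, because the class with $b=0$ contains those with $b>0$ and $\Delta$ is continuous in $b$. With $D=d/b$, we have $\Delta=\theta(D-A)/\{D+\min(1,\theta)\}$. Moreover $D\ge\theta$. Indeed, $\Delta>0$ gives $D>A$, and for $\theta>1$ the inequality $\Delta>\theta-1$ gives $D+1>\theta(A+1)$.

Fix an integer $K\ge2\Delta/\zeta$ and set

$$u_1=\varepsilon^{\Delta/\theta},\quad u_l=u_1^{(K+1-l)/K},\quad\delta_l=\varepsilon/u_l\le1,\quad r_l=\delta_l^{1/b},\quad\lambda_l=nr_l^d.$$

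Direct calculation gives

$$nh^d\varepsilon^2q_1=\varepsilon^\zeta,\qquad\lambda_l=\varepsilon^\zeta u_1^{-(\theta-1)_+}(u_1/u_l)^D,\qquad q_{l+1}/q_l\le\varepsilon^{-\zeta/2}.\tag{19}$$

In particular $\lambda_l\le1/q_1\le nh^d$, so $r_l\le h$. Since $D\ge\theta$, we also have, for $l\le K$,

$$\lambda_l\le\varepsilon^\zeta\quad\text{and}\quad\lambda_lq_{l+1}\le q_1\qquad\text{if }\theta\le1,\tag{20}$$

$$\lambda_lq_1\le\varepsilon^\zeta u_1\quad\text{and}\quad\lambda_lu_{l+1}^{\theta-1}\le\varepsilon^{\zeta/2}\qquad\text{if }\theta>1.\tag{21}$$

A *cell* of level $l\in\{1,\dots,K\}$ is a half-open cube of side $r_l$ centred at a point of $(r_l/2)\mathbb Z^d$. Its *core* is the concentric half-open cube of side $r_l/2$. The cores of one level tile $\mathbb R^d$, and the cells of one level fall into $2^d$ *families* of disjoint cubes. Keep only the cells whose cores meet the support of $\varphi$. They lie in $I$ for large $n$, and there are at most $Cnh^d/\lambda_l$ of level $l$.

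Index the cells of all levels by $i$. In any term indexed by $i$, the letter $l$ denotes the level of cell $i$. Let $\chi_i$ be $\chi$ rescaled to cell $i$, and let $\varphi_i$ be $\varphi$ times the indicator of its core. Then $\chi_i\varphi_i=\varphi_i$, and the $\varphi_i$ of each level sum to $\varphi$.

Each cell carries its own random variables, independently of the other cells. We pass from one mixture to the other by changing one family at a time. For one such change, condition on the variables of all other families. The processes on the cells of the chosen family are then independent, and nothing changes outside these cells. Define the *cost* of a cell as the supremum, over the conditioning variables, of its conditional squared Hellinger distance. We shall check that

$$\text{every cell of level }l\text{ has cost at most }C\lambda_l\varepsilon^2q_1.\tag{22}$$

By convexity, subadditivity and (19), each change then has $H^2\le C\varepsilon^\zeta$.

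The intermediate intensities need not come from models in $\mathcal P$. Each $x$ lies in at most $2^dK$ cells, so all the intensities below have density $1+O(\sigma)$. We fix $\sigma$ so small that Lemma 6.6 applies and these densities lie in $[1/2,2]$.

**Step 3: the priors for $\theta\le1$.** Fix an integer $J\ge3/\zeta$. Let the $w_i$ be uniform on $[1-\sigma,1+\sigma]$. By linear independence of the monomials, there is a polynomial $\psi$ with $|\psi|\le1$ on this interval and

$$\varrho:=\mathrm E[w_i\psi(w_i)]\in(0,1],\qquad\mathrm E[w_i^j\psi(w_i)]=0\quad(2\le j\le J).$$

Under prior $\iota\in\{0,1\}$, the signs $\xi_i,\eta_i$ have mean zero given $w_i$, and $\mathrm E[\xi_i\eta_i\mid w_i]=\iota\psi(w_i)$. Let $w(x)$ be the product of the $w_i$ over the cells containing $x$, and set

$$\Gamma_x=\Gamma^0+\sigma\sum_i\eta_i\delta_l\chi_i(x)\Gamma_{l+1},$$

$$\Phi_x=\Phi^0+\sigma\sum_i\xi_iu_l\varphi_i(x)(B_l-B_{K+1})+\iota\varrho\sigma^2\varepsilon\varphi(x)B_{K+1}.$$

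Lemma 6.6 applies, since $\delta_l=r_l^b$ and the bumps of one family have disjoint supports. It gives $m=m_0+\iota\varrho\sigma^2\varepsilon\varphi/|\Phi^0|$. Because $\Gamma_{l+1}\circ B_l=0$, the coefficient of $\xi_i\eta_i$ in $\Gamma_x\circ\Phi_x$ is

$$\Lambda_i=-\sigma^2\varepsilon\varphi_i\,\Gamma_{l+1}\circ B_{K+1}.$$

Start from prior 1. In a first pass through the families, make $\xi_i$ and $\eta_i$ independent given $w_i$, and add $\psi(w_i)\Lambda_i$ to $\Gamma_x\circ\Phi_x$. The factor $w(x)$ multiplies the added terms too. On each cell this is the change in Lemma 6.5(b), with mass $O(\lambda_l)=o(1)$. We have $\|f_1\|^2,\|f_2\|^2\le C\lambda_l$ and $\|f_3\|^2\le C\lambda_l\varepsilon^2q_{l+1}$. So the cost is at most

$$C\big(\lambda_l^2\varepsilon^4q_{l+1}^2+\lambda_l^{J+1}\big).$$

This satisfies (22), by (20) and $\lambda_l^J\le\varepsilon^3\le\varepsilon^2q_1$.

The random variables now have their law under prior 0. The intensity exceeds that of prior 0 by $4n\sigma^2\varepsilon\,w(x)\,dx$ times

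$$\varrho\varphi\,\Gamma_1\circ B_{K+1}+\sum_i\Big[\{\varrho-\psi(w_i)\}\varphi_i+\varrho\sigma\delta_l\eta_i\chi_i\varphi\Big]\Gamma_{l+1}\circ B_{K+1}.\tag{23}$$

In a second pass, delete the terms of the sum. Since $\mathrm E[w_i\{\varrho-\psi(w_i)\}]=\mathrm E[w_i\eta_i]=0$, Lemma 6.5(a) applies. The cost is at most $C\lambda_l\cdot\lambda_l\varepsilon^2q_{l+1}$, which satisfies (22) by (20).

Finally, delete the first term of (23). Conditioning on all the variables and using (18) and (19), we see that this change has $H^2\le Cnh^d\varepsilon^2q_1=C\varepsilon^\zeta$. We have reached prior 0 in a bounded number of changes. The triangle inequality gives $H\to0$.

**Step 4: the priors for $\theta>1$.** Take $w=1$. The signs $\xi_i,\eta_i$ have mean zero. They are independent under prior 0 and equal under prior 1. Set

$$\Gamma_x=\Gamma^0+\sigma\sum_i\eta_i\delta_l\chi_i(x)\Gamma_1,$$

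$$\Phi_x=\Phi^0+\sigma\sum_i\xi_iu_l\varphi_i(x)(B_{l+1}-B_l)+\iota\sigma^2\varepsilon\varphi(x)B_1.$$

Since $\varepsilon\le u_1$, Lemma 6.6 applies, and $m=m_0+\iota\sigma^2\varepsilon\varphi/|\Phi^0|$. The coefficient of $\xi_i\eta_i$ is now

$$\Lambda_i=\sigma^2\varepsilon\varphi_i\,\Gamma_1\circ(B_{l+1}-B_l).$$

In the first pass, make the signs independent and add $\Lambda_i$. A cell may now contain many points. However, its signs affect only the part of the process with $t\in\mathcal T_1$ or $y\in\mathcal Y_l\cup\mathcal Y_{l+1}$. The remainder is conditionally independent of that part and does not change. By (18) and (21), the affected part has $\mu$-mass at most $C\lambda_l(q_1+u_{l+1}^{1+\theta})=o(1)$. Apply Lemma 6.5(b) to it with $\psi=1$ and $J=1$. By (18),

$$\|f_1\|^2\le C\lambda_l\delta_l^2q_1,\qquad\|f_2\|^2\le C\lambda_lu_l^2u_{l+1}^{\theta-1},\qquad\|f_3\|^2\le C\lambda_l\varepsilon^2q_1/u_l.$$

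So the cost is at most $C\lambda_l\varepsilon^2q_1(\lambda_lu_{l+1}^{\theta-1}+\lambda_lq_1\delta_l^2)$. This satisfies (22) by (21).

The added terms telescope over the levels:

$$\sum_i\Lambda_i=\sigma^2\varepsilon\varphi\,\Gamma_1\circ(B_{K+1}-B_1).$$

Also $\Gamma_k\circ B_1=0$ for $k>1$. Hence the intensity now exceeds that of prior 0 by $4n\sigma^2\varepsilon\,dx$ times

$$\varphi\,\Gamma_1\circ B_{K+1}+\sum_i\sigma\delta_l\eta_i\chi_i\varphi\;\Gamma_1\circ B_1.$$

In the second pass, delete the terms of the sum, conditioning also on all the $\xi_i$. Each term has mean zero. The sign $\eta_i$ affects only the part of its cell with $t\in\mathcal T_1$, which has mass at most $C\lambda_lq_1=o(1)$. By Lemma 6.5(a), the cost is at most $C\lambda_lq_1\cdot\lambda_l\varepsilon^2q_1/u_1$. This satisfies (22) by (21). The remaining term is deleted as in Step 3. Thus $H\to0$, and (i) holds in every case. □

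*Proof of Proposition 4.3* Let $G$ be the df of $T$. Constants now depend on the law and on $\Omega$. Since $G(a_F)>0$, the recorded responses have lower endpoint $a_F$. So $a_F/2\le\tau<a_F$ with probability tending to one. On this event $G(\tau)\ge G(a_F/2)>0$, and

$$\mathbf E[\mathcal L_N(\phi)\mid\tau]=\alpha^{-1}G(\tau)\,\mathbb E\,\phi(X,Y)=\mathcal L(\phi).$$

For large $n$, the intervals $S$ that meet $\Omega$ lie in a fixed compact subset of $\{v>0\}$. There $m$ is Lipschitz, and $v$ is bounded above and away from zero. By Hölder's inequality,

$$\mathbb E[Y^2\mathbb 1_S(X)]\le\big(\mathbb E[Y\mathbb 1_S(X)]\big)^{\frac{\beta-2}{\beta-1}}\big(\mathbb EY^\beta\big)^{\frac1{\beta-1}}\le Ch^{\frac{\beta-2}{\beta-1}}.$$

For $|\phi|\le(1+y)\mathbb 1_S$, the conditional variance of $\mathcal L_N(\phi)$ is therefore at most $Ch^{(\beta-2)/(\beta-1)}/N=Ch^4$. So the conclusion of Lemma 6.4 holds with $d=1$, $Q=1$ and $\varepsilon=h$. The proof of Theorem 4.1 now applies with $p=1$ and gives the rate $O(h)$. □

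## References

Akritas, M.G., LaValley, M.P. (2005). A generalized product-limit estimator for truncated data. *Journal of Nonparametric Statistics*, *17*, 643–663.

Andrews, D.W.K., Schafgans, M.M.A. (1998). Semiparametric estimation of the intercept of a sample selection model. *Review of Economic Studies*, *65*, 497–517.

Aronow, P.M., Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Heckman, J.J. (1990). Varieties of selection bias. *American Economic Review*, *80*, 313–318.

Hou, Y., Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Iglesias-Pérez, M.C., González-Manteiga, W. (1999). Strong representation of a generalized product-limit estimator for truncated and censored data with some applications. *Journal of Nonparametric Statistics*, *10*, 213–244.

Kennedy, E.H., Balakrishnan, S., Robins, J.M., Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *The Annals of Statistics*, *52*, 793–816.

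Liang, H.-Y., Li, D., Qi, Y. (2009). Strong convergence in nonparametric regression with truncated dependent data. *Journal of Multivariate Analysis*, *100*, 162–174.

Liang, H.-Y., de Uña-Álvarez, J., Iglesias-Pérez, M.C. (2011). Local polynomial estimation of a conditional mean function with dependent truncated data. *TEST*, *20*, 653–677.

Liu, S., Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Lynden-Bell, D. (1971). A method of allowing for known observational selection in small samples applied to 3CR quasars. *Monthly Notices of the Royal Astronomical Society*, *155*, 95–118.

Morenz, E.R., Wolock, C.J., Carone, M. (2024). Debiased machine learning for counterfactual survival functionals based on left-truncated right-censored data. arXiv:2411.09017.

Nemirovsky, A.S., Yudin, D.B. (1983). *Problem complexity and method efficiency in optimization*. New York: Wiley.

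Newey, W.K., Robins, J.M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Ould-Saïd, E., Lemdani, M. (2006). Asymptotic properties of a nonparametric regression function estimator with randomly truncated data. *Annals of the Institute of Statistical Mathematics*, *58*, 357–378.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, *3*, 1305–1321.

Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, *10*, 1040–1053.

Tsybakov, A.B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

Wang, Y., Ying, A., Xu, R. (2024a). Doubly robust estimation under covariate-induced dependent left truncation. *Biometrika*, *111*, 789–808.

Wang, Y., Ying, A., Xu, R. (2024b). A liberating framework from truncation and censoring, with application to learning treatment effects. arXiv:2411.18879.
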